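# When Can Cost-Per-Action Mechanisms Have Logarithmic Regret?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a cost-per-action auction, the publisher learns the advertisers' values from their own reports and never charges them more than they have reported. Nazerzadeh, Saberi and Vohra gave such a mechanism in which an advertiser's gain from lying is a vanishing fraction of her profit. For i.i.d. utilities it loses about $T^{2/3}$ in welfare over $T$ rounds. Without incentive constraints, the optimal loss on a fixed instance is of order $\ln T$.

We determine the attainable rates under their incentive constraint. Every rate that grows faster than $\ln T$ is attainable, even if each payment must come out of the current report. With such payments, $O(\ln T)$ is not attainable: it lets a losing advertiser earn almost linear profit. If bills can be revised retroactively, $O(\ln T)$ becomes attainable with two advertisers and remains impossible with three or more.

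**Keywords:** Mechanism Design, Cost-Per-Action, Multi-Armed Bandits

## 1. INTRODUCTION

Under cost-per-action (CPA) pricing, an advertiser is billed for the sales or sign-ups that her ad produces. Only she sees these events. Her reports therefore determine both what she can be charged and what the publisher learns about her ad.

Nazerzadeh, Saberi and Vohra [15] showed that such reports can be elicited. Their mechanism runs forever and uses no prior. Its incentive guarantee is *relative*: what an advertiser can gain by lying up to time $T$ is negligible compared with her own truthful profit. For i.i.d. utilities, the guarantee is obtained by giving away at least on the order of $T^{2/3}$ impressions at random.

How much of this exploration is needed? In particular, can a standard bandit algorithm, which shows an inferior ad only $O(\ln T)$ times, be equipped with CPA payments? A relative guarantee makes this delicate. The better the algorithm, the less a losing advertiser earns, and the smaller her gain from lying must be.

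The obstacle turns out to be a losing advertiser who poses as the winner. Her rival is then sampled only $O(\ln T)$ times. With probability $T^{-\gamma}$, for a small $\gamma$, the rival looks slightly worse than he is, and the price falls below her value. She continues while this luck lasts and quits when it ends. She usually quits early and loses little, and she occasionally earns an amount of order $T$. We determine when payments can defeat this strategy.

### 1.1 Model and Results

One item is offered in each round to $n$ agents. An agent who receives it observes her utility and makes a report. We consider two billing rules.

1. Under *ex-post individual rationality*, an agent's total payment always lies between zero and her total report. Earlier charges can be revised, as they are in [15].
2. Under *pay-as-you-go* billing, each payment lies between zero and the current report.

Call a rate $\phi$ *attainable* if some asymptotically incentive compatible mechanism has welfare regret $O(\phi(T))$ on every instance. Among rates with $\phi(T)=O(T^\alpha)$ for some $\alpha<1$, we obtain the following classification.

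| Billing | $n=2$ | $n\ge3$ |
|---|---|---|
| Pay-as-you-go | attainable iff $\phi/\ln T\to\infty$ | attainable iff $\phi/\ln T\to\infty$ |
| Ex-post individually rational | $\ln T$ is attainable | attainable iff $\phi/\ln T\to\infty$ |

The rate $\ln T$ is optimal even without incentives [13]. Section 3 gives the general mechanism, Section 4 the lower bounds, and Section 5 the mechanism for two agents.

The threshold is abrupt. Just above it, a losing agent's gain from lying can be kept barely above $\ln T$. At the threshold, outside the two-agent exception, that gain reaches order $T^{1-\gamma}$ on some instance, for every $\gamma>0$.

### 1.2 Related Work

The model and the relative notion of incentive compatibility come from [15]. Kandasamy et al. [12] extend the model to general VCG settings and obtain worst-case bounds of $\tilde O(T^{2/3})$ on regret and on the gain from lying. Their lower bound concerns the accuracy of prices under truthful reports, and they ask what truthfulness itself costs. Our results address this question instance by instance.

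In pay-per-click auctions the publisher observes the feedback. Deterministic truthful mechanisms then have worst-case regret $\Omega(T^{2/3})$ [5, 9], while randomized ones can match ordinary bandit algorithms [4].

Braverman et al. [7] study arms that can withhold their rewards. In that model, Ben Yahmed et al. [6] give a logarithmic bound on regret against the second highest mean. They assume a known horizon, pay terminal bonuses, and forbid over-reporting. In the model of [15] there is no horizon and over-reporting is possible. Our lower bound uses both features.

The closest lower bound that we know of is due to Chen et al. [8], who also let an agent withdraw after seeing an estimated price. Theirs is a worst-case bound for mechanisms that freeze a price computed from bid-independent samples. Ours allows adaptive sampling and adaptive payments. A threshold just above $\ln T$ also arises, for purely statistical reasons, in bandits with unknown tails [2].

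Our mechanisms use several existing tools: credit accounts for CPA payments [16], Myerson's payment formula [14], and Huber's Bernoulli factory [11]. Dughmi et al. [10] used Bernoulli factories to keep sampling error from distorting incentives.

## 2. DEFINITIONS AND NOTATION

An *instance* consists of $n\ge2$ distributions on $[0,1]$ with means $\mu_i>0$. Let $m_i=\max_{j\ne i}\mu_j$.

In round $t=1,2,\dots$ the mechanism gives the item to at most one agent, and $x_{it}$ indicates that agent $i$ receives it. She draws a utility $u_{it}$ from her distribution, independently of the past, and reports $r_{it}\in[0,1]$. The mechanism then sets payments $p_{it}$. It may randomize, and it knows neither the instance nor the time $T$ at which it will be evaluated. Write

$$N_i(T)=\sum_{t\le T}x_{it},\qquad S_i(T)=\sum_{t\le T}x_{it}r_{it},\qquad P_i(T)=\sum_{t\le T}p_{it}.$$

An agent is *truthful* if she always reports $u_{it}$. A general strategy may depend on the instance, on $T$, on her own utilities so far, and on all earlier allocations, reports and payments. Under any strategy her expected profit is $E[\mu_iN_i(T)-P_i(T)]$.

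**Individual Rationality.** A mechanism is *ex-post individually rational* if $0\le P_i(T)\le S_i(T)$ for all $i$, all $T$ and all reports. It is *pay-as-you-go* if $0\le p_{it}\le x_{it}r_{it}$ always.

The mechanism of [15] satisfies $P_i\ge0$. We include this condition in the definition because cash gifts could inflate profits and make a relative guarantee meaningless.

**Incentive Compatibility.** Suppose that all agents other than $i$ are truthful. Let $U_i(T)$ be the expected profit of $i$ when she is truthful, and let $\tilde U_i(T)$ be the supremum over her strategies. The mechanism is *asymptotically incentive compatible* if, on every instance and for every $i$,

$$\tilde U_i(T)-U_i(T)=o(U_i(T)).$$

**Regret.** With all agents truthful, $R(T)=T\max_i\mu_i-\sum_i\mu_iE[N_i(T)]$.

Constants in asymptotic notation may depend on the mechanism and the instance.

## 3. PROPOSED MECHANISM

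Let $h$ be any function tending to infinity. We construct a mechanism with regret $O(h(T)\ln T)$. Replacing $h$ by an eventually smaller function, we may assume that $h(1)=1$ and $0\le h(t+1)-h(t)\le1/t$. Define an exploration quota, a credit limit and a discount by

$$f(t)=\lceil h(t)\ln 2t\rceil,\qquad g(t)=h(t)^{1/2}\ln 2t,\qquad \delta(t)=h(t)^{-1/4}.$$

Let $\hat\mu_i(t)$ be the mean of agent $i$'s exploration reports before round $t$. Each agent has a debt $D_i$, initially zero.

> For $t=1,2,\dots$
>
> **Explore** if some agent has had fewer than $f(t)$ exploration items. Give the item, free of charge, to an agent who has had the fewest.
>
> **Exploit** otherwise.
> 1. Choose a *favored* agent uniformly at random. Let $\delta_{it}=\delta(t)$ for her and $\delta_{it}=0$ for the others.
> 2. For each $i$, set $c_{it}=\big(\max_{j\ne i}\{\hat\mu_j(t)+\delta_{jt}\}-\delta_{it}\big)^+$.
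> 3. The *winner* is the agent $i$ maximizing $\hat\mu_i(t)+\delta_{it}$.
> 4. If $D_i>g(t)$, she is *blocked* and the item is withheld. Otherwise she receives it and pays $p_{it}=\min\{r_{it},D_i+c_{it}\}$, and $D_i\leftarrow D_i+c_{it}-p_{it}$.

**Figure 1: Mechanism $\mathcal M_h$. Ties go to the lowest index.**

**Theorem 1.** *$\mathcal M_h$ is pay-as-you-go and asymptotically incentive compatible. On every instance, $R(T)\le nf(T)+O(1)$. If $\mu_i\ne m_i$, then $\tilde U_i(T)-U_i(T)\le g(T)+O(1)$.*

An agent cannot influence her prices, and the most she can leave unpaid is small compared with the value of her free items. The discount matters only for agents tied for first place. It gives them a profit that dominates the estimation errors.

The exploration schedule is deterministic. We have $f(t)=O(\ln^2t)$ and $f(\lfloor t/2\rfloor)/f(t)\to1$. Hence, before any large round $t$, every agent has had between $f(t)/2$ and $f(t)$ exploration items.

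Put $\rho(t)=3h(t)^{-1/2}$, so that $\rho=o(\delta)$. Call round $t$ *good* if $|\hat\mu_j(t)-\mu_j|\le\rho(t)$ for all $j$. When all agents are truthful, Hoeffding's inequality gives

$$\Pr[t\text{ is not good}]=O(t^{-9}).\tag{1}$$

In a good exploitation round with $t$ large, the winner has the highest mean. The next lemma is proved in Appendix A.

**Lemma 2.** *If all agents are truthful, the winner of round $t$ is blocked with probability $O(t^{-2})$.*

**Proof of Theorem 1.** The payment constraint holds by construction. The regret bound follows from (1) and Lemma 2.

Fix $i$, and let $e_i(T)$ be her number of exploration items. With all sums taken over exploitation rounds up to $T$, define

$$B(T)=\mu_ie_i(T)+\sum_tE[(\mu_i-c_{it})^+].$$

This quantity does not depend on her strategy. Since $P_i(T)=\sum_tx_{it}c_{it}-D_i$ and $0\le D_i\le g(T)+1$,

$$\tilde U_i(T)\le B(T)+g(T)+1,\qquad U_i(T)\ge B(T)-\sum_tE[\ell_t].$$

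Here $\ell_t=(\mu_i-c_{it})^+-x_{it}(\mu_i-c_{it})\in[0,1]$ is evaluated under truthful reports. Note that $g(T)=o(B(T))$, because $B(T)\ge\mu_if(T)/2$ for large $T$.

Rounds that are not good, or in which the winner is blocked, contribute $O(1)$ to $\sum_tE[\ell_t]$. In any other round, she receives the item only if $\hat\mu_i(t)\ge c_{it}$, and misses it only if $\hat\mu_i(t)\le c_{it}$. So $\ell_t\le\rho(t)$, and $\ell_t=0$ unless $|\mu_i-c_{it}|\le\rho(t)$. Moreover, $|c_{it}-m_i|\le\delta(t)+\rho(t)$. There are two cases.

1. If $\mu_i\ne m_i$, then $\ell_t=0$ in all such rounds with $t$ large. Hence $\sum_tE[\ell_t]=O(1)$.
2. If $\mu_i=m_i$, then $\mu_i-c_{it}\ge\delta(t)-\rho(t)$ in every large good round in which she is favored. Hence $B(T)\ge\sum_t\delta(t)/(2n)-O(1)$, while $\sum_tE[\ell_t]\le\sum_t\rho(t)+O(1)=o(B(T))$.

In both cases $\tilde U_i(T)-U_i(T)=o(B(T))$ and $U_i(T)\ge(1-o(1))B(T)$. □

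## 4. LOWER BOUNDS

Throughout this section, $I$ is an instance with Bernoulli utilities and means $\mu_1>\mu_2\ge\dots\ge\mu_n$. Write $\nu=\mu_2$.

**Theorem 3.** *Consider an ex-post individually rational mechanism such that, on every Bernoulli instance, $R(T)=o(T)$ and $\tilde U_i(T)-U_i(T)=o(T)$ for all $i$. Suppose that one of the following holds.*

*(a) The mechanism is pay-as-you-go.*

*(b) Under truthful reports on $I$, $P_1(T)/T$ converges in probability to a constant.*

*(c) $n\ge3$ and $\mu_2=\mu_3$.*

*If $\liminf R(T)/\ln T<\infty$ on $I$, then for every $\gamma\in(0,1/2]$ there are $c>0$ and a Bernoulli instance on which agent 1 does not have the highest mean, but*

$$\tilde U_1(T)\ge cT^{1-\gamma}\quad\text{for infinitely many }T.$$

*In cases (a) and (b), her strategy uses only her own allocations, reports and payments.*

**Corollary 4.** *Let a mechanism be ex-post individually rational and asymptotically incentive compatible. Suppose that, for some $\alpha<1$, its regret is $O(T^\alpha)$ on every Bernoulli instance. If (a), (b) or (c) holds, then $R(T)/\ln T\to\infty$ on $I$.*

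*Proof.* Since $|U_i(T)|\le E[N_i(T)]\le T$, all gains from lying are $o(T)$. An agent without the highest mean has $E[N_i(T)]=O(T^\alpha)$, and hence $\tilde U_i(T)=O(T^\alpha)$. Apply Theorem 3 with $\gamma<1-\alpha$. □

In particular, UCB1 [3] and Thompson sampling [1] admit no pay-as-you-go payments that make them asymptotically incentive compatible. For $n\ge3$ they admit no ex-post individually rational payments that do so.

The proof of Theorem 3 has three ingredients. Lemma 5 shows that the winner pays at most about $\nu$ per item. An impostor with mean $\nu+\varepsilon/2$ therefore has a margin of order $\varepsilon$ as long as her rivals look as they do on $I$. Lemma 6 turns this margin into expected profit when one rival's true mean is $\nu+\varepsilon$. Lemma 7 helps us find horizons at which the error terms are only $O(\varepsilon^2\ln(1/\varepsilon))$.

### 4.1 The winner's price

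**Lemma 5.** *Under truthful reports on $I$, we have $E[N_1(T)]=T-o(T)$ and $E[P_1(T)]\le\nu T+o(T)$. In case (a), $P_1(T)/T\to\nu$ in probability.*

*Proof.* The first claim follows from $R(T)=o(T)$.

Let $z\in(\nu,\mu_1)$, and let agent 1 report independent Bernoulli$(z)$ variables. In expectation she receives $T-o(T)$ items and pays at most $zT$. Thus

$$\mu_1T-E[P_1(T)]\ge U_1(T)\ge(\mu_1-z)T-o(T).$$

Letting $z\downarrow\nu$ gives the second claim.

Now assume (a), and put $X_t=\nu N_1(t)-P_1(t)$. Let $\tau\le T$ be a stopping time for agent 1's own observations. Consider the instance in which her mean is lowered to $z\in(0,\nu)$. She can report independent Bernoulli$(\mu_1)$ variables until $\tau$ and zeros afterwards. She pays nothing after $\tau$, so she earns at least $E[X_\tau]-(\nu-z)T$.

Her truthful profit on this instance is $o(T)$, and hence so is her optimal profit. Letting $z\uparrow\nu$ gives $\sup_{\tau\le T}E[X_\tau]\le o(T)$. Together with the first two claims, this yields $E[X_t]=o(t)$.

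Fix $K$ and let $t_j=\lfloor jT/K\rfloor$. Let $d_j$ be the conditional expectation of $X_{t_{j+1}}-X_{t_j}$ given her observations up to $t_j$. Stopping at $t_{j+1}$ if $d_j>0$, and at $t_j$ otherwise, shows that $E[d_j^+]=o(T)$. Since also $E[d_j]=o(T)$, we get $E|d_j|=o(T)$.

The process $X$ moves by at most 1 per round. So $X_T-\sum_jd_j$ is a sum of $K$ orthogonal terms, each with second moment at most $(T/K+1)^2$. Therefore $E|X_T|\le T/\sqrt K+o(T)$. As $K$ is arbitrary, $X_T/T\to0$ in probability. □

Thus (a) implies (b).

### 4.2 The option to quit

Let $\varepsilon>0$ be small. Let $I'$ be a Bernoulli instance in which agent 1 has mean $z=\nu+\varepsilon/2$, some rivals of mean $\nu$ have their means changed to $\nu\pm\varepsilon$, and the other agents are as in $I$.

Let $Q$ be the law of the history on $I$ under truthful reports. Let $Q'$ be its law on $I'$ when agent 1 *poses*, that is, reports independent Bernoulli$(\mu_1)$ variables.

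Let $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ be $\sigma$-fields on histories, where $\mathcal F_0$ is trivial and agent 1 knows $\mathcal F_j$ at the end of round $2^j$. Let $L_j>0$ be the density of $Q'$ with respect to $Q$ on $\mathcal F_j$. Define

$$\kappa_j=E_Q[-\ln L_j],\qquad G_k=\{L_k\ge2^{-\gamma(k-j)}L_j\text{ for all }j\le k\}.$$

**Lemma 6.** *For positive integers $k$ and $w$, let*

$$T=2^{k+w},\qquad Y=\frac{zN_1(T)-P_1(T)}{T},\qquad Z=E_{Q'}[Y\mid\mathcal F_k].$$

*Then, on $I'$,*

$$\tilde U_1(T)\ge T^{1-\gamma}\big(E_Q[Z]-Q(G_k^c)-3\cdot2^{-w}\big)^+-1.$$

*Proof.* Agent 1 poses, but may *quit* after any of the rounds $2^0,\dots,2^k$ and report zeros from then on. If she quits after round $2^j$, her reports total at most $2^j$, so her profit is at least $-2^j$. If she never quits, her conditional expected profit is $TZ$. Define

$$W_k=TZ^+,\qquad W_j=\big(E_{Q'}[W_{j+1}\mid\mathcal F_j]-2^j\big)^+\quad(j<k).$$

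By backward induction, if she has not quit before round $2^j$, she can secure a conditional expected profit of $W_j-2^j$. Hence $\tilde U_1(T)\ge W_0-1$.

Put

$$A_j=\max_{i\le j}2^{-\gamma(k-i)}L_i,\qquad \zeta=TZ^+\mathbf 1_{G_k},\qquad \sigma_j=\sum_{i=j}^{k-1}2^{i+\gamma(k-i)}.$$

We claim that

$$L_jW_j\ge A_j\big(E_Q[\zeta\mid\mathcal F_j]-\sigma_j\big)^+.\tag{2}$$

For $j=k$, this holds because $A_k=L_k$ on $G_k$. For $j<k$, use (2) at $j+1$, together with $A_{j+1}\ge A_j$ and $L_j\le2^{\gamma(k-j)}A_j$:

$$\begin{aligned}L_jW_j&=\big(E_Q[L_{j+1}W_{j+1}\mid\mathcal F_j]-2^jL_j\big)^+\\&\ge A_j\big(E_Q[\zeta\mid\mathcal F_j]-\sigma_{j+1}-2^{j+\gamma(k-j)}\big)^+.\end{aligned}$$

This proves (2). Now take $j=0$. We have $L_0=1$ and $A_0=2^{-\gamma k}\ge T^{-\gamma}$. Since $\gamma\le1/2$, we have $\sigma_0\le3\cdot2^k$. Since $|Y|\le1$, we have $E_Q[\zeta]\ge T(E_Q[Z]-Q(G_k^c))$. □

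The next lemma uses the covering argument behind the one-sided Hardy–Littlewood maximal inequality.

**Lemma 7.** *For every $M$, $\sum_{k=1}^MQ(G_k^c)\le C_\gamma\kappa_M$, where $C_\gamma$ depends only on $\gamma$.*

*Proof.* Let $\xi_i=\ln(L_{i-1}/L_i)$ and $\beta=(\gamma\ln2)/2$. The function $x+e^{-x}-1$ is nonnegative and convex, with slope $1-e^{-\beta}$ at $\beta$. It is therefore at least $(1-e^{-\beta})(x-\beta)^+$. Since $E_Q[e^{-\xi_i}]=1$,

$$(1-e^{-\beta})\sum_{i\le M}E_Q[(\xi_i-\beta)^+]\le\sum_{i\le M}E_Q[\xi_i]=\kappa_M.$$

Fix a history, and call $k$ bad if $G_k$ fails. For each bad $k$ there is $j<k$ with $\sum_{j<i\le k}\xi_i>2\beta(k-j)$, and hence $\sum_{j<i\le k}(\xi_i-\beta)^+>\beta(k-j)$.

Select the interval $(j,k]$ for the largest bad $k\le M$, and repeat with the largest bad index that is at most $j$. The selected intervals are disjoint and cover all bad indices. So there are at most $\beta^{-1}\sum_{i\le M}(\xi_i-\beta)^+$ bad indices. Taking expectations completes the proof. □

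**Proof of Theorem 3.** The constants in $O(\cdot)$ below do not depend on $\varepsilon$ or $M$.

In case (b), form $I'$ by raising $\mu_2$ to $\nu+\varepsilon$. For $j\ge1$, let $\mathcal F_j$ be generated by agent 1's own allocations, reports and payments through round $2^j$.

In case (c), we use two instances $I^\pm$, in which agents 2 and 3 have means $\nu\pm\varepsilon$ and $\nu\mp\varepsilon$. Here $\mathcal F_j$ is generated by all allocations, reports and payments through round $2^j$. In each of these instances, some rival has a higher mean than agent 1.

*Choosing the horizon.* Let $J(t)$ be the expected number of items that agents $2,\dots,n$ receive by round $t$ under $Q$. It is nondecreasing and at most $R(t)/(\mu_1-\nu)$. So $J(2^{3M})=O(M)$ for infinitely many $M$. By the chain rule and data processing for relative entropy, $\kappa_j$ is nondecreasing and

$$\kappa_{3M}=O(\varepsilon^2)J(2^{3M})=O(\varepsilon^2M).$$

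Let $w=\lceil2\log_2(1/\varepsilon)\rceil$, and take one of these $M$ with $M\ge w$. By Lemma 7 and telescoping, the following bounds hold on average over $k\in\{M+1,\dots,2M\}$:

$$Q(G_k^c)=O(\varepsilon^2),\qquad \kappa_{k+w}-\kappa_k=O(w\varepsilon^2),\qquad J(2^{k+w})-J(2^k)=O(w).\tag{3}$$

By Markov's inequality, some $k$ satisfies all of them at once, for both instances in case (c). Let $T=2^{k+w}$ and $\Lambda=L_{k+w}/L_k$. Then $E_Q[\Lambda]=1$ and $E_Q[Z]=E_Q[\Lambda Y]$. Below, $o(1)$ refers to $M\to\infty$ with $\varepsilon$ fixed.

*Case (b).* By Lemma 5, the limit of $P_1(T)/T$ is at most $\nu$. Hence the event $H=\{Y<\varepsilon/4\}$ has $Q(H)=o(1)$. The inequality $2(1-\sqrt x)\le-\ln x$ gives

$$E_Q[(\sqrt\Lambda-1)^2]\le\kappa_{k+w}-\kappa_k.$$

Since $\Lambda\le2+2(\sqrt\Lambda-1)^2$, we get $E_Q[\Lambda\mathbf 1_H]\le O(w\varepsilon^2)+o(1)$. As $Y\ge\varepsilon/4-2\cdot\mathbf 1_H$, it follows that

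$$E_Q[Z]\ge\varepsilon/4-O(w\varepsilon^2)-o(1).\tag{4}$$

*Case (c).* The two ratios are $\Lambda^\pm=\prod_{2^k<t\le T}(1\pm\varepsilon s_t)$, where

$$s_t=\frac{x_{2t}(r_{2t}-\nu)-x_{3t}(r_{3t}-\nu)}{\nu(1-\nu)}.$$

For small $\varepsilon$, their average $\bar\Lambda$ satisfies

$$\bar\Lambda\ge\sqrt{\Lambda^+\Lambda^-}=\prod_t\sqrt{1-\varepsilon^2s_t^2}\ge1-\varepsilon^2\sum_ts_t^2.$$

By (3), $E_Q|\bar\Lambda-1|=2E_Q[(1-\bar\Lambda)^+]=O(w\varepsilon^2)$. Lemma 5 gives $E_Q[Y]\ge\varepsilon/2-o(1)$. Therefore $E_Q[\bar\Lambda Y]\ge\varepsilon/2-O(w\varepsilon^2)-o(1)$, and (4) holds for at least one of $I^\pm$. One of the two works for infinitely many $M$.

*Conclusion.* We have $2^{-w}\le\varepsilon^2$, and $w\varepsilon\to0$ as $\varepsilon\to0$. Fix $\varepsilon$ small enough. Then (3), (4) and Lemma 6 give $\tilde U_1(T)\ge(\varepsilon/8)T^{1-\gamma}-1$ for infinitely many $T$. □

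## 5. TWO AGENTS

Theorem 3 leaves room for logarithmic regret only with two agents and an average price that does not converge to a constant. We now construct such a mechanism. It repeatedly replaces the leader's entire bill by a new one, computed from a few fresh reports of her rival. The new price must be unbiased and must also stay below her average report. The following result provides such a price.

**Proposition 8** (Huber [11, Theorem 1]). *Given $C>1$ and $\epsilon\in(0,1)$, there is an algorithm with the following property. For every $p\le(1-\epsilon)/C$, it turns independent Bernoulli$(p)$ coins into one Bernoulli$(Cp)$ coin, using at most $9.5\,C/\epsilon$ input coins in expectation.*

Let $A=250$ and $\lambda_t=A\ln t+(\ln t)^{0.9}$. Define the tariff

$$\pi_t(N,a)=\int_0^N\big(a-\sqrt{\lambda_t/x}\big)^+dx.$$

For $0<\mu<a$, the function $\mu N-\pi_t(N,a)$ is maximized at $N=\lambda_t/(a-\mu)^2$, and

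$$\max_N\{\mu N-\pi_t(N,a)\}=\frac{\lambda_t\,\mu}{a(a-\mu)}.\tag{5}$$

The mechanism first gives each agent one free item and then proceeds in *steps*. At the start of a step, let $t$ be the current round, $n_i$ the number of items agent $i$ has received, and $a_i$ the mean of all her reports. Let $\Delta=|a_1-a_2|$. The symbols $N_i,S_i,P_i$ denote running totals. An agent's bill $P_i$ changes only when she receives an item.

> **Single round.** If $\min\{n_1,n_2\}\Delta^2<A\ln t$, give one item to the agent with fewer items, or to agent 1 if $n_1=n_2$.
>
> **Block.** Otherwise, call the agent $i$ with the larger $a_i$ the *leader*. Let $j$ be the other agent, and put $c=(a_1+a_2)/2$.
> 1. Draw $B$ uniformly from the integers in $[\Delta n_i/4,\Delta n_i/2]$. The block consists of rounds $t,\dots,t+B-1$.
> 2. If $n_j\Delta^2\le\lambda_t$, run the algorithm of Proposition 8 with $C=1/c$ and $\epsilon=\Delta/(4c)$, allowing at most $\sqrt{\ln t}$ coins. To produce a coin, give an item to $j$ and draw a Bernoulli variable whose mean is her report.
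> 3. Set $F=0$ if the algorithm is run and returns 0. In all other cases set $F=c$.
> 4. Give the remaining items of the block to $i$. In the *interior* rounds $s$, those with $t+\sqrt{\ln t}\le s<t+B-1$, set $P_i=FN_i$. In her other rounds set $P_i=S_i$.
>
> **Sampling items** are those given in a single round or to produce a coin. When an agent $i$ with rival $j$ receives one, set $P_i$ to the point of $[0,S_i]$ nearest to $\pi_t(N_i,a_j)-t^{0.9}\mathbf 1\{N_i\ge t/4\}$.

**Figure 2: Mechanism $\mathcal M^{(2)}$.**

**Theorem 9.** *For two agents, $\mathcal M^{(2)}$ is ex-post individually rational and asymptotically incentive compatible. On every instance, $R(T)=O(\ln T)$.*

We bound the profit of an arbitrary strategy by looking at the last item the agent receives, and then show that truthful reporting attains the bound. We first record some properties of the steps.

A step that starts at $t$ ends before round $3t/2$. Throughout a block, whatever the leader reports,

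$$cN_i\le cn_i(1+\Delta/2)\le(c+\Delta/2)n_i=a_in_i\le S_i.\tag{6}$$

If agent $i$ receives a sampling item, the conditions in Figure 2 and $\lambda_t\le2A\ln t$ imply

$$n_i\Delta^2\le\lambda_t,\qquad n_j\ge n_i/2,\qquad N_i\le n_i+\sqrt{\ln t}.\tag{7}$$

Consequently,

$$S_i\ge n_ia_j-\sqrt{\lambda_tn_i}\ge N_ia_j-\sqrt{\lambda_tN_i}-\sqrt{\ln t}.$$

Since $\pi_t(N,a)\le(Na-\sqrt{\lambda_tN})^+$ and $S_i\ge0$, her new bill satisfies

$$P_i\ge\pi_t(N_i,a_j)-t^{0.9}\mathbf 1\{N_i\ge t/4\}-\sqrt{\ln t}.\tag{8}$$

Say that agent $j$ is *accurate at $t$* if her count and mean before round $t$ satisfy $|a_j-\mu_j|\le\sqrt{2\ln t/n_j}$. If she is truthful, this fails with probability at most $2t^{-3}$, whatever the other agent does. This follows from Hoeffding's inequality and a union bound over $n_j$.

At the start of a block, accuracy implies $|a_j-\mu_j|\le\Delta/4$. So if the leader's rival $j$ is truthful and accurate, then $\mu_j\le c-\Delta/4$ and Proposition 8 applies. The algorithm uses at most $38/\Delta$ coins in expectation. Cutting it off or skipping it can only increase $F$. Hence, conditionally on the past and on $B$,

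$$E[F]\ge\mu_j,\qquad\text{and if the algorithm is run,}\qquad E[F]\le\mu_j+\frac{38}{\Delta\sqrt{\ln t}}.\tag{9}$$

The next lemma describes a truthful run. It is proved in Appendix B.

**Lemma 10.** *Suppose that both agents are truthful and $d=\mu_1-\mu_2>0$.*

1. *The variables $N_2(T)/\ln T$, for $T\ge3$, are bounded by a single integrable random variable.*
2. *$N_2(T)/\ln T\to A/d^2$ almost surely.*
3. *With probability $1-o(1)$, round $T$ is interior to a block led by agent 1 in which the algorithm is run, and at whose start both agents are accurate and $\Delta\ge d/2$.*

**Proof of Theorem 9.** Individual rationality follows from (6) and the billing rules. The regret is zero if the means are equal, and is $O(\ln T)$ otherwise by Lemma 10.

Fix an agent $i$ with mean $\mu$ whose rival $j$ is truthful and has mean $m$. Define

$$V(T)=\begin{cases}(\mu-m)T&\text{if }\mu>m,\\ T^{0.9}&\text{if }\mu=m,\\ \dfrac{A\mu\ln T}{m(m-\mu)}&\text{if }\mu<m.\end{cases}$$

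It suffices to show that $\tilde U_i(T)\le(1+o(1))V(T)$ and $U_i(T)\ge(1-o(1))V(T)$. Let $X=\mu N_i(T)-P_i(T)$.

*Arbitrary strategies.* If she receives only her initial item, then $X\le1$. Otherwise let $t$ be the start of the last step in which she receives an item by round $T$. Then $X\le N_i(T)\le2t$. Histories in which $j$ is inaccurate at $t$ therefore contribute at most $\sum_t4t^{-2}=O(1)$ to $E[X]$. For the remaining histories there are three cases.

1. *Her last item is a sampling item.* By (7), $n_j\ge(t-1)/3$, so $|a_j-m|\le3\sqrt{\ln t/t}$. Using (8) and $\pi_t(N,a)\ge aN-2\sqrt{\lambda_tN}$, we get
$$X\le(\mu-m)N_i+t^{0.9}\mathbf 1\{N_i\ge t/4\}+O(\sqrt{t\ln t}).$$
If $\mu\ge m$, this is at most $(1+o(1))V(T)$. If $\mu<m$ and $N_i\ge t/4$, it is bounded above by a constant. If $\mu<m$ and $N_i<t/4$, then (5) and (8) give $X\le(1+o(1))V(t)$ as $t\to\infty$. Since also $X\le2t$, we get $X\le(1+o(1))V(T)$ uniformly in $t\le T$.

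2. *She receives her last item as leader, in a round that is not interior.* By (6), $P_i=S_i\ge cN_i\ge mN_i$. Thus $X\le(\mu-m)^+T$.

3. *Round $T$ is interior to a block that she leads.* This event is determined by the history before the block and by $B$, before any coin is produced. We have $X=(\mu-F)N_i(T)$. The count $N_i(T)$ is within $\sqrt{\ln t}$ of $n_i+T-t+1\le T$, which is also determined in advance. By (9), the conditional expectation of $X$ is at most $(\mu-m)^+T+\sqrt{\ln T}$.

Together these give $\tilde U_i(T)\le(1+o(1))V(T)$.

*Truthful reports with $\mu>m$.* The event in part 3 of Lemma 10 is determined before the coins of the block are produced, and that block starts after round $2T/3$. By (9), $E[P_i(T)]\le mT+o(T)$. Also $E[N_i(T)]=T-O(\ln T)$, which gives the required bound.

*Truthful reports with $\mu<m$.* Almost surely, both agents are eventually always accurate, and from then on she leads no new block. So for large $T$ her last item is a sampling item, received in a step starting at some $t$, and $P_i(T)\le\pi_t(N_i(T),a_j)$.

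Since $N_i(T)\le N_i(2t)$, part 2 of Lemma 10 gives $\ln t/\ln T\to1$. Hence $N_i(T)/\lambda_t\to(m-\mu)^{-2}$ and $a_j\to m$. The ratio $\pi_t(N,a)/\lambda_t$ is a fixed continuous function of $(N/\lambda_t,a)$. Thus (5) gives $\liminf X/V(T)\ge1$ almost surely. As $|X|\le N_i(T)$, part 1 of Lemma 10 and Fatou's lemma give the same bound in expectation.

*Truthful reports with $\mu=m$.* With probability $1-O(1/T)$, both agents are accurate at every $t\ge\sqrt T$. At these times $\min\{n_1,n_2\}\Delta^2\le8\ln t$, so no block starts. The agents then alternate from some round of order $\sqrt T$ onward.

On this event, for large $T$, her last item arrives at some $t\ge T-1$ and $N_i\ge t/4$. Her bill is at most $(a_jN_i-t^{0.9})^+$, so $X\ge T^{0.9}-O(\sqrt{T\ln T})$. The complementary event contributes $O(1)$ to $E[X]$. □

## 6. DISCUSSION AND OPEN PROBLEMS

**Optional Bids.** The mechanism of [15] can also accept bids from agents who wish to make them. This does not avoid Theorem 3, as long as the guarantees still cover agents who only report. None of the strategies in our proof makes a bid.

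**Confidential Reports.** In case (c) of Theorem 3, the impostor reads her rivals' past reports. We do not know whether three agents admit logarithmic regret when reports are confidential and bills can be revised. By case (b), the winner's average price in such a mechanism could not converge to a constant.

**Constants.** As in [15], our guarantees are asymptotic on each fixed instance. When $h$ grows slowly, the additive constants in Theorem 1 can be very large. For two agents, it is open whether the leading constant of Lai and Robbins [13] can be attained.

## 7. REFERENCES

[1] S. Agrawal and N. Goyal. Analysis of Thompson Sampling for the Multi-Armed Bandit Problem. *COLT*, 2012.

[2] K. Ashutosh, J. Nair, A. Kagrecha, and K. Jagannathan. Bandit Algorithms: Letting Go of Logarithmic Regret for Statistical Robustness. *AISTATS*, 2021.

[3] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time Analysis of the Multiarmed Bandit Problem. *Machine Learning*, 2002.

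[4] M. Babaioff, R. Kleinberg, and A. Slivkins. Truthful Mechanisms with Implicit Payment Computation. *Journal of the ACM*, 2015.

[5] M. Babaioff, Y. Sharma, and A. Slivkins. Characterizing Truthful Multi-Armed Bandit Mechanisms. *SIAM Journal on Computing*, 2014.

[6] A. Ben Yahmed, C. Calauzènes, and V. Perchet. Strategic Multi-Armed Bandit Problems Under Debt-Free Reporting. *NeurIPS*, 2024.

[7] M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg. Multi-armed Bandit Problems with Strategic Arms. *COLT*, 2019.

[8] Y. Chen, S. Feng, and S. Zhao. Contextual Procurement Auctions with Bandit Learning. arXiv:2607.05813, 2026.

[9] N. Devanur and S. Kakade. The Price of Truthfulness for Pay-Per-Click Auctions. *ACM EC*, 2009.

[10] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli Factories and Black-Box Reductions in Mechanism Design. *STOC*, 2017.

[11] M. Huber. Nearly Optimal Bernoulli Factories for Linear Functions. *Combinatorics, Probability and Computing*, 2016. arXiv:1308.1562.

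[12] K. Kandasamy, J. Gonzalez, M. Jordan, and I. Stoica. VCG Mechanism Design with Unknown Agent Values under Stochastic Bandit Feedback. *Journal of Machine Learning Research*, 2023.

[13] T. L. Lai and H. Robbins. Asymptotically Efficient Adaptive Allocation Rules. *Advances in Applied Mathematics*, 1985.

[14] R. Myerson. Optimal Auction Design. *Mathematics of Operations Research*, 1981.

[15] H. Nazerzadeh, A. Saberi, and R. Vohra. Dynamic Cost-Per-Action Mechanisms and Applications to Online Advertising. *WWW*, 2008. Journal version in *Operations Research*, 2013.

[16] W. Shen, Z. Wang, and S. Zuo. Ex-post IR Dynamic Auctions with Cost-per-Action Payments. *IJCAI*, 2018.

## APPENDIX

### A. PROOF OF LEMMA 2

Let $t$ be large and put $t_0=\lceil\sqrt t\rceil$. By (1), all rounds in $[t_0,t]$ are good with probability $1-O(t^{-4})$. It therefore suffices to consider an agent $i$ with the highest mean.

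For $s\in[t_0,t)$, let $X_s=x_{is}(c_{is}-u_{is})$ if $s$ is a good exploitation round, and let $X_s=0$ otherwise. Put $\theta=\delta(t)/n$. We claim that $E[e^{\theta X_s}\mid\text{past}]\le1$.

The claim is immediate unless $s$ is a good exploitation round and her debt is within its limit. Both conditions are determined by the past. In such a round, her price is at most $\hat\mu_i(s)\le\mu_i+\rho(s)$ whenever she wins. With probability $1/n$ she is favored, and then she wins at a price of at most $\mu_i+\rho(s)-\delta(s)$. By Hoeffding's lemma,

$$\begin{aligned}E[e^{\theta X_s}\mid\text{past}]&\le e^{\theta\rho(s)+\theta^2/8}\Big(1-\frac{1-e^{-\theta\delta(s)}}n\Big)\\&\le\exp\Big(\theta\rho(s)+\frac{\theta^2}8-\frac{\theta\delta(s)}{2n}\Big)\le1.\end{aligned}$$

The last step uses $\theta\le\delta(s)/n$ and $\rho(s)\le\delta(s)/(4n)$.

In a good round, her debt is updated by $D_i\leftarrow(D_i+X_s)^+$. Before round $t_0$ it is at most $g(t_0)+1$. So if all rounds in $[t_0,t]$ are good and she is blocked at $t$, then for some $v\in[t_0,t)$,

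$$\sum_{s=v}^{t-1}X_s>g(t)-g(t_0)-1\ge g(t)/3.$$

By Markov's inequality and a union bound over $v$, this has probability at most

$$te^{-\theta g(t)/3}=t\,(2t)^{-h(t)^{1/4}/(3n)}=O(t^{-2}).\qquad\square$$

### B. PROOF OF LEMMA 10

*Part 1.* Let $\sigma$ be the last round at which some agent is inaccurate, with $\sigma=2$ if there is none. Then $E[\sigma]\le2+\sum_t4t^{-2}<\infty$.

In a block that starts after $\sigma$, both estimation errors are at most $\Delta/4$, so agent 1 is the leader. Hence, in a step starting at $t>\sigma$, agent 2 can receive only sampling items. If she receives one, (7) and accuracy give

$$d\le\frac{\sqrt{\lambda_t}+4\sqrt{\ln t}}{\sqrt{n_2}}.$$

It follows that $N_2(T)\le2\sigma+O(\ln T)$, with a deterministic constant.

*Part 2.* The statements in this part hold almost surely, with constants that may depend on the sample path.

By part 1, all late single rounds go to agent 2, and a run of consecutive single rounds ending at $t$ has length $O(\ln t)$. So there are infinitely many blocks, and their starting times $t_k$ eventually satisfy $t_{k+1}\le2t_k$. At $t_k$ we have $n_2\ge A\ln t_k$. Therefore $N_2(t)=\Theta(\ln t)$, and the law of the iterated logarithm gives

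$$\Delta=d+O((\ln t)^{-0.4}).$$

Put $b=A/d^2$. The test that chooses between single rounds and blocks now yields

$$\begin{aligned}n_2&\ge b\ln t-O((\ln t)^{0.6})&&\text{at the start }t\text{ of a block},\\ N_2(s)&\le b\ln s+O((\ln s)^{0.6})&&\text{after a single round }s.\end{aligned}\tag{10}$$

Eventually $t_{k+1}\ge(1+d/5)t_k$, so $\ln t_{k+1}-\ln t_k\ge d/6$. In particular, $\ln t_k=\Theta(k)$.

Let $K_k$ be the number of coins used in block $k$, and let $\bar K_k$ be its conditional mean at the start of the block. Eventually $\bar K_k\le40/d$. The conditional variance of $K_k$ is at most $\sqrt{\ln t_k}\,\bar K_k=O(\sqrt k)$. So the series $\sum_k(K_k-\bar K_k)/k^{0.8}$ has summable conditional variances and converges. Kronecker's lemma gives

$$\sum_{l\le k}(K_l-\bar K_l)=o(k^{0.8}).$$

At most $(6/d)\ln(t/s)+O(1)$ blocks start in $(s,t]$. Uniformly in $s$, the number of coins they use is therefore at most

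$$\frac{240}{d^2}\ln(t/s)+O((\ln t)^{0.8}).$$

Take $s$ to be the last single round up to $t$, which exists because round 3 is single. Since $A\ge240$, the second bound in (10) gives

$$N_2(t)\le b\ln t+O((\ln t)^{0.8}).\tag{11}$$

The first bound in (10), together with $t_{k+1}\le2t_k$, gives the matching lower bound.

*Part 3.* By (11), $n_2\Delta^2\le A\ln t+O((\ln t)^{0.8})\le\lambda_t$ at the start of every late block. Thus, almost surely, every late block is led by agent 1, runs the algorithm, and starts with both agents accurate and $\Delta\ge d/2$.

It remains to show that $T$ is interior with probability $1-o(1)$. Call a block *large* if $\Delta\ge d/2$ and its leader has at least $T/4$ items at its start. Almost surely, every late round that is not interior comes at most $O(\ln T)$ rounds after the end of a block. So for all large $T$, if $T$ is not interior, then a large block ends in $[T-\sqrt T,T]$.

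A large block has length at least $dT/32$, so at most $32/d+1$ of them start by round $T$. Given the past, the length of each is uniform on $\Omega(T)$ values. The probability that one of them ends in $[T-\sqrt T,T]$ is therefore $O(T^{-1/2})$. □
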